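# The Complexity of Exact Clearing in Financial Networks with Covered Credit Default Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a financial network with credit default swaps (CDSs), it is $\exists\mathbb R$-complete to decide whether a given bank can avoid default. A standard proposal is to allow only *covered* CDSs, which insure debt that the buyer holds. We determine the complexity of exact clearing under this rule. Polynomially many arithmetic operations suffice to find the exact default sets of the greatest and least clearing vectors, and to compute these vectors to doubly exponential precision. Writers of CDSs may default, and default costs are allowed. We also prove a matching lower bound: for covered networks, deciding whether a bank can survive, or can default, is polynomial time Turing equivalent to PosSLP. For non-degenerate covered networks, $\varepsilon$-approximate clearing takes ordinary time polynomial in the input size and $\log(1/\varepsilon)$. Finally, exempting a single investor without liabilities from the rule makes it NP-hard to approximate the greatest clearing vector within any constant distance below $1/2$.

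## 1 Introduction

Clearing a financial network means finding, for all banks at once, the fraction of its liabilities that each bank can pay. For debt contracts this takes polynomial time, by the work of Eisenberg and Noe [EN] and, with default costs, of Rogers and Veraart [RV]. Credit default swaps make the problem much harder. Schuldenzucker, Seuken and Battiston [SSB1] proved that approximate clearing is PPAD-complete, and Čertík [Č] recently located the error at which it becomes tractable. Exact clearing is FIXP-complete by a result of Ioannidis, de Keijzer and Ventre [IKV1]. Dohn, Hansen and Klinkby [DHK] showed that deciding whether a given bank can remain solvent is $\exists\mathbb R$-complete.

All these reductions use *naked* CDSs, bought by banks that do not hold the insured debt. This raises the question of what a ban on naked CDSs achieves. When all CDSs are covered, there is a clearing vector that is best for every bank [SSB2]. Iterating the update function gives an $\varepsilon$-almost fixed point in time polynomial in $1/\varepsilon$ [SSB1], but such a point need not reveal which banks default. Ioannidis, de Keijzer and Ventre [IKV2] gave an exact polynomial time algorithm when, in addition, all CDSs are written by a central debtor that cannot default. That assumption removes the nonlinearity from the problem. Without it, recovery rates are solutions of quadratic systems and may be irrational.

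We settle the complexity of the two decision problems studied in [DHK], whether a bank can survive and whether it can default, for arbitrary covered networks. Our main result (Theorem 1) finds the exact default sets of the best and worst clearing vectors using polynomially many arithmetic operations and comparisons. Both problems therefore reduce to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. They are also PosSLP-hard (Theorem 3). In the Blum–Shub–Smale model, $\exists\mathbb R$ corresponds to nondeterministic polynomial time and $\mathrm P^{\mathrm{PosSLP}}$ to deterministic polynomial time. In this sense, a ban on naked CDSs removes exactly the nondeterminism from these problems.

Root separation bounds call for exponentially many bits of precision, so a running time polynomial in $\log(1/\varepsilon)$ is not enough for this result. We need a number of operations polynomial in $\log\log(1/\varepsilon)$, without a good starting point and for systems that may be singular. Our algorithm replaces products of recovery rates by piecewise linear interpolations, solves the resulting model, and refines the interpolation around the solution. Covered CDSs only redistribute losses. We deduce from this that every round makes progress on at least one bank, although the algorithm does not know which.

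A simpler version of the algorithm computes approximate clearing vectors of non-degenerate covered networks in ordinary time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 2). Its inner problem can be written as an $\ell_1$-contraction, so the recent general algorithm in [L1] offers another route to that step. Theorem 1 requires the exponentially better dependence on precision proved here.

One might expect the existence of a best clearing vector to be what makes covered networks easier. Such a vector also exists in the *green core* networks of [SSB2], where naked CDSs may be held by investors without liabilities. We show that with just one such investor, it is NP-hard to tell whether a bank is solvent in the best clearing vector or recovers almost nothing (Theorem 4). The earlier hardness results for selecting a clearing vector [SSB1, PW, DHK] use naked CDSs held by banks that can default.

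## 2 Preliminaries

### 2.1 Complexity Classes

A *straight-line program* computes an integer, or an integer polynomial in a variable $t$, from $1$ and $t$ using $+$, $-$ and $\times$. The problem PosSLP asks whether the integer computed by a given program is positive.

By an *arithmetic operation* we mean an addition, subtraction, multiplication, division or comparison of rational numbers. Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [ABKM] proved that the languages decidable in polynomial time, with such operations at unit cost, form the class $\mathrm P^{\mathrm{PosSLP}}$. This class is contained in $\exists\mathbb R$. We refer to [BJ] for a discussion of whether it contains NP, and for a conditional hardness result.

We use the following consequence of quantifier elimination [BPR, Theorem 14.16] and Cauchy's bound on roots.

**Proposition 1.** *Let $X\subseteq\mathbb R$ be defined by a formula with $O(1)$ quantifier blocks, $\mathrm{poly}(n)$ variables, and $\mathrm{poly}(n)$ polynomials of degree $O(1)$ whose rational coefficients have at most $\tau$ bits. Then every nonzero boundary point of $X$ has absolute value at least $2^{-\tau 2^{\mathrm{poly}(n)}}$.*

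### 2.2 Financial Networks

**Contracts and clearing.** We use the model of [SSB2] in the notation of [DHK]. There is a set $N$ of $n$ banks, and bank $i$ has external assets $e_i\ge0$. It owes bank $j$ a debt $c_{i,j}\ge0$, and it has written to $j$ a CDS with reference bank $k$ and notional $c_{i,j}^k\ge0$. The banks involved in a contract are distinct. For recovery rates $r\in[0,1]^N$, put
$$l_{i,j}(r)=c_{i,j}+\sum_k(1-r_k)c_{i,j}^k,\qquad l_i=\sum_j l_{i,j}.$$
Bank $i$ pays $p_i=r_il_i$ and receives $q_i=\sum_j r_jl_{j,i}$. Its assets are $a_i=e_i+q_i$ before default costs and $a_i'=\alpha e_i+\beta q_i$ after them, where $\alpha,\beta\in[0,1]$. There are *no default costs* if $\alpha=\beta=1$. A *clearing vector* is a fixed point of the update function
$$F(r)_i=\begin{cases}1&\text{if }a_i(r)\ge l_i(r),\\ a_i'(r)/l_i(r)&\text{if }a_i(r)<l_i(r).\end{cases}$$
In the second case bank $i$ is *in default* at $r$. A network is *non-degenerate* if every bank has positive external assets or owes a positive debt. The problems CDS-CanSurvive and CDS-CanDefault ask whether a given bank $b$ has $r_b=1$, respectively $r_b<1$, in some clearing vector.

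**Covered networks.** The uninsured part of the debt from $k$ to $j$ is
$$\bar c_{k,j}=c_{k,j}-\sum_w c_{w,j}^k.$$
A network is *covered* if $\bar c_{k,j}\ge0$ for all $k$ and $j$. It is a *green core network* if this holds whenever $j$ writes at least one contract.

We mostly work with the *losses* $x_i=1-r_i$, and regard the quantities above as functions of $x$. Then
$$p_i=(1-x_i)\sum_jc_{i,j}+\sum_{j,k}c_{i,j}^k(x_k-x_kx_i),\qquad q_j=\sum_k\bar c_{k,j}(1-x_k)+\sum_{k,w}c_{w,j}^k(1-x_kx_w).\tag{1}$$
In a green core network, larger losses thus mean weakly larger liabilities and weakly smaller assets for every bank that writes a contract. So $F$ is monotone, and Tarski's theorem gives a greatest and a least clearing vector, $r^{\max}$ and $r^{\min}$. The two decision problems ask whether $r_b^{\max}=1$ and whether $r_b^{\min}<1$.

For an example without default costs, let two banks each have external assets $e<1$ and owe $1$ to a third bank, and let each insure the debt of the other. This network is covered. The clearing equations are $(1-x_1)(1+x_2)=(1-x_2)(1+x_1)=e$, so both losses equal $\sqrt{1-e}$.

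**Notation.** All input numbers are rationals of at most $\tau$ bits. We fix a power of two $\Gamma\ge1$ that exceeds the sum of all notionals, with $\log\Gamma=O(\tau+\log n)$. We write $[\![x]\!]$ for the coordinatewise truncation of $x$ to $[0,1]$.

### 2.3 Conservation of Losses

Throughout this subsection and Section 3 the network is covered. Define the *deficit* of bank $i$ by
$$h_i(x)=p_i(x)-\alpha e_i-\beta q_i(x).$$
At a clearing vector, every bank in default has deficit zero. Also, $h_i(x)\le0$ whenever $x_i=1$.

Let $h(x,\psi)$ be obtained by replacing each product $x_kx_w$ in (1) by a number $\psi_{k,w}$, where $k$ is the reference bank and $w$ the writer. Call $(x,\psi)$ and $(y,\psi')$ *compatible* if for every pair $k\ne w$ there are $\theta,\theta'\in[0,1]$ with
$$\psi_{k,w}-\psi'_{k,w}=\theta(x_k-y_k)+\theta'(x_w-y_w).\tag{2}$$
Any two points of $[0,1]^N$, equipped with their true products, are compatible: take $\theta=(x_w+y_w)/2$ and $\theta'=(x_k+y_k)/2$.

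Call a square matrix *dominant* if its off-diagonal entries are nonpositive, its column sums are nonnegative, and its diagonal entries are at most $\Gamma$.

**Lemma 1 (Conservation).** *If $(x,\psi)$ and $(y,\psi')$ are compatible, then $h(x,\psi)-h(y,\psi')=-M(x-y)$ for a dominant matrix $M$.*

*Proof.* Substitute (2) in (1). The change in each $q_j$ becomes a linear form in $x-y$ with nonpositive coefficients, not involving coordinate $j$. In the change in $p_i$, coordinate $i$ has coefficient at least $-\Gamma$, and all other coefficients are nonnegative because $\theta\le1$. This gives the conditions on the entries of $M$.

The identity $\sum_ip_i=\sum_jq_j$ holds in (1) whatever numbers replace the products. Hence $\sum_ih_i=(1-\beta)\sum_jq_j-\alpha\sum_ie_i$, which gives the condition on column sums. ∎

Dominance is preserved by taking principal submatrices and by scaling columns with factors in $[0,1]$. If $M$ is dominant, then $\Gamma I-M$ is nonnegative with column sums at most $\Gamma$. For $0<\mu\le1$, this observation and the Neumann series give
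$$(M+\mu I)^{-1}\ge0,\qquad \|(M+\mu I)^{-1}\|_1\le1/\mu,\qquad \|M+\mu I\|_1\le3\Gamma.\tag{3}$$

**Lemma 2 (Comparison).** *Let $y,v\in[0,1]^N$. If $h_i(y)>h_i(v)$ for every $i$ with $y_i>v_i$, then $y\le v$.*

*Proof.* Let $X=\{i:y_i>v_i\}$ and write $h(y)-h(v)=-M(y-v)$ as in Lemma 1. The sum $\sum_{i\in X}M_{ij}$ is nonnegative for $j\in X$ and nonpositive for $j\notin X$. Thus $\sum_{i\in X}(h_i(y)-h_i(v))\le0$, and $X$ must be empty. ∎

## 3 Algorithms for Covered Networks

Our main result allows arbitrary default costs and does not require non-degeneracy.

**Theorem 1.** *Given a covered network and $\varepsilon=2^{-p}$, with $p$ in binary, one can compute with $\mathrm{poly}(n,\log\tau,\log p)$ arithmetic operations*

1. *the exact sets of banks in default at $r^{\max}$ and at $r^{\min}$, and*
2. *rational vectors within $\ell_\infty$-distance $\varepsilon$ of $r^{\max}$ and of $r^{\min}$.*

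*In particular, CDS-CanSurvive and CDS-CanDefault for covered networks belong to $\mathrm P^{\mathrm{PosSLP}}$.*

The numbers in this computation may have exponentially many bits. By Theorem 3 below, an ordinary polynomial time algorithm would put PosSLP in P. For approximate clearing we do obtain ordinary polynomial time.

**Theorem 2.** *Given a non-degenerate covered network and $\varepsilon=2^{-p}$, one can compute in time $\mathrm{poly}(n,\tau,p)$ a vector $r\in[0,1]^N$ with*
$$r\ge r^{\max}\qquad\text{and}\qquad F(r)\le r\le F(r)+\varepsilon\mathbf 1.$$
*Suppose moreover that there are no default costs, and that every bank that writes a contract owes a positive uninsured debt to a bank that writes none. Then one can also ensure $\|r-r^{\max}\|_1\le\varepsilon$.*

The inequality $F(r)\le r$ implies that every bank with $a_i(r)\ge l_i(r)$ pays in full. So the output meets the sharp solvency condition discussed in [DHK, Section 3].

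Both theorems rest on a regularized problem with a fixed set $S\subseteq N$ of defaulting banks. We identify $\mathbb R^S$ with the vectors that vanish outside $S$. For $\mu=2^{-\ell}$, with $\ell$ a positive integer, and $\sigma\in\{1,-2\}$, define $g\colon\mathbb R^S\to\mathbb R^S$ by
$$g_i(x)=h_i([\![x]\!])-\mu(x_i+\sigma).$$
The first term is bounded, so Brouwer's theorem gives a zero $x^*$ of $g$. Truncation scales each coordinate of a difference by a factor in $[0,1]$. Lemma 1 therefore gives, for all $x,x'$,
$$g(x)-g(x')=-(M+\mu I)(x-x')\quad\text{for some dominant }M.\tag{4}$$

**Proposition 2.** *A point $x$ with $\|g(x)\|_1\le\mu/2$ can be computed (a) with $\mathrm{poly}(n,\log\tau,\log\ell)$ arithmetic operations, and (b) in time $\mathrm{poly}(n,\tau,\ell)$.*

### 3.1 Piecewise Linear Models

Give each bank a *grid*, that is, a finite subset of $[0,1]$ containing $0$ and $1$. The closed intervals between consecutive grid points are its *cells*. On the product of a cell $[a,a']$ of bank $k$ and a cell $[b,b']$ of bank $w$, define
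$$\psi_{k,w}(y)=y_ky_w-\min\{(y_k-a)(y_w-b),\ (a'-y_k)(b'-y_w)\}.$$
This is the lower envelope of McCormick [M]. It has three properties that we need.

- It equals $y_ky_w$ when $y_k$ or $y_w$ is a grid point. In particular, it is continuous on $[0,1]^2$.
- Within the rectangle it is affine on each side of the line $\frac{y_k-a}{a'-a}+\frac{y_w-b}{b'-b}=1$. The two gradients, $(b,a)$ and $(b',a')$, lie in $[0,1]^2$.
- Bounding the minimum by the geometric mean gives
$$0\le y_ky_w-\psi_{k,w}(y)\le(a'-a)(b'-b)/4.\tag{5}$$

The *model* $\hat g$ is defined like $g$, with $h(y,\psi(y))$ in place of $h(y)$. Averaging the gradients along a segment shows that any two pairs $(y,\psi(y))$ are compatible. Hence (4) holds for $\hat g$ too. We solve the model by path following, in the manner of Katzenelson [K].

**Lemma 3.** *If all grids have at most $G$ points, the unique zero of $\hat g$ can be computed with $\mathrm{poly}(n,G)$ arithmetic operations. The computation takes time polynomial in the total bit length of the network, the grids and $\mu$.*

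*Proof.* For each $\lambda$, the equation $\hat g(x)=\lambda\mathbf 1$ has a solution $x(\lambda)$ by Brouwer's theorem. By (3) and (4), this solution is unique and continuous in $\lambda$. Moreover, every coordinate strictly increases as $\lambda$ decreases, because an invertible nonnegative matrix has positive row sums. For large $\lambda$ we have explicitly $x_i(\lambda)=(h_i(0)-\lambda)/\mu-\sigma<0$.

Consider the hyperplanes on which a coordinate equals a grid point, together with those given by the dividing lines of the rectangles for $k,w\in S$. There are $O(n^2G^2)$ of them, and $\hat g$ is affine on each region they cut out. Each has a nonnegative normal vector, so the path crosses it at most once, and from below.

At any point of the path we therefore know which region comes next. One linear system gives the direction of the path, and a ratio test gives the next crossing. We continue until $\lambda=0$. Each crossing is the unique solution of a linear system formed by one affine piece and one hyperplane, so it has polynomial bit length. ∎

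### 3.2 Proof of Proposition 2

We refine the grids around the solution of the current model. Adaptive refinement of McCormick envelopes is a known technique in global optimization [NLW+]. Our task is to bound the number of rounds.

**The algorithm.** Let $L=2\ell+2\log_2\Gamma+4$, and put
$$\Lambda=\{2^{-j},\,1-2^{-j}:1\le j\le L\}.$$
A cell $I$ is *coarse* if its interior contains a point of $\Lambda$. Otherwise it is *finished* if its length $|I|$ is at most $2^{-L}$, and *fine* if it is longer. For a fine cell, let $\rho(I)>0$ be its distance from $\{0,1\}$, and let $\omega(I)=|I|/\rho(I)$ be its relative width. A fine cell lies between two consecutive points of $\Lambda$, so $\omega(I)\le1$.

Start with all grids equal to $\{0,1\}$. In each round, compute the zero $\hat x$ of the model, and return it if $\|g(\hat x)\|_1\le\mu/2$. Otherwise put $\hat y=[\![\hat x]\!]$. For each bank $i$ such that $\hat y_i$ lies in the interior of a cell $I$, update its grid as follows.

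- If $I$ is coarse, insert a median of the points of $\Lambda$ in the interior of $I$.
- If $I$ is fine, insert those of the two points $\hat y_i\pm\rho(I)\omega(I)^2/8$ that lie in $I$.

**Successes.** Put $y^*=[\![x^*]\!]$ and $\Delta=\hat y-y^*$. Bank $i$ *succeeds* in a round if $\hat y_i$ and $y_i^*$ lie in the interior of the same cell $I$, and either $I$ is coarse, or $I$ is fine and $|\Delta_i|<\rho(I)\omega(I)^2/8$.

Each bank succeeds $O(\log L)$ times. Indeed, a success in a coarse cell at least halves the number of points of $\Lambda$ in the interior of the cell containing $y_i^*$. A success in a fine cell reduces the relative width of that cell from $\omega\le1$ to at most $\omega^2/4$. Other insertions increase neither quantity. Once the cell is finished, or $y_i^*$ is a grid point, there are no more successes.

**Lemma 4.** *If no bank succeeds in a round, the algorithm stops in that round.*

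*Proof.* We claim that for every pair $k\neq w$ there are $\theta,\theta'\in[0,1]$ with
$$\big|\psi_{k,w}(\hat y)-y_k^*y_w^*-\theta\Delta_k-\theta'\Delta_w\big|\le2^{-L}.\tag{6}$$

Suppose first that the segment from $\hat y$ to $y^*$ contains a point $z$ such that $z_k$ or $z_w$ is a grid point. The model and the true product agree at $z$. Follow the model from $\hat y$ to $z$, and the true product from $z$ to $y^*$. All gradients encountered lie in $[0,1]^2$, and their average makes the left side of (6) zero.

Otherwise $\hat y_k$ and $y_k^*$ lie in the interior of one cell $I_k$, and $\hat y_w$ and $y_w^*$ lie in the interior of one cell $I_w$. As no bank succeeds, neither cell is coarse. With $m=(\hat y+y^*)/2$, inequality (5) gives
$$\psi_{k,w}(\hat y)-y_k^*y_w^*=m_w\Delta_k+m_k\Delta_w-E,\qquad 0\le E\le|I_k||I_w|/4.$$
If one of the cells is finished, then (6) follows at once. If both are fine, write $\rho_k,\omega_k,\rho_w,\omega_w$ for their parameters. Since neither bank succeeds,
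$$\rho_w|\Delta_k|+\rho_k|\Delta_w|\ \ge\ \rho_k\rho_w\frac{\omega_k^2+\omega_w^2}{8}\ \ge\ \frac{|I_k||I_w|}{4}\ \ge\ E.$$
We can thus absorb $E$ by changing the coefficient $m_w$ by at most $\rho_w$ and the coefficient $m_k$ by at most $\rho_k$. Both stay in $[0,1]$, because $m_w\in I_w$ and $m_k\in I_k$. This proves (6).

Changing each product by at most $2^{-L}$ changes $h$ by at most $2\Gamma2^{-L}$ in the $\ell_1$-norm. By (6) and Lemma 1,
$$0=\hat g(\hat x)-g(x^*)=-(M+\mu I)(\hat x-x^*)+\xi,$$
where $M$ is dominant and $\|\xi\|_1\le2\Gamma2^{-L}$. Now (3) and (4) give
$$\|g(\hat x)\|_1\le3\Gamma\|\hat x-x^*\|_1\le6\Gamma^22^{-L}/\mu\le\mu/2.\qquad∎$$

**Completing the proof.** There are $O(n\log L)$ rounds, so each grid has $O(n\log L)$ points. The set $\Lambda$ is never listed. We handle its points by their indices, and compute a point by repeated squaring when it is inserted. Lemma 3 now gives (a).

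For (b), let $\Lambda$ instead consist of all multiples of $2^{-L}$ in $[0,1]$. Then there are no fine cells, each bank succeeds at most $L$ times, and all grid points have $O(L)$ bits. Lemmas 3 and 4 apply unchanged. ∎

### 3.3 Proof of Theorem 1

**Removing the regularization.** Let $y\in[0,1]^S$. We call $y$ a *lower $\mu$-solution* if, for all $i\in S$,
$$h_i(y)\le3\mu,\qquad\text{and}\qquad h_i(y)\ge\mu/2\ \text{ if }y_i>0.$$
We call it an *upper $\mu$-solution* if, for all $i\in S$,
$$h_i(y)\le-\mu/2\ \text{ if }y_i<1,\qquad\text{and}\qquad h_i(y)\ge-3\mu\ \text{ if }y_i>0.$$

Let $x$ be the output of Proposition 2, and let $y=[\![x]\!]$. Then $|h_i(y)-\mu(x_i+\sigma)|\le\mu/2$ for $i\in S$. For $\sigma=-2$, this makes $y$ an upper $\mu$-solution. For $\sigma=1$, we have $x_i<1$, because $y_i=1$ would imply $h_i(y)\le0$. So in this case $y$ is a lower $\mu$-solution.

Define
$$U_S=\{v\in[0,1]^N:h_i(v)\le0\text{ for all }i\in S\},\qquad V_S=\{v\in[0,1]^S:h_i(v)\ge0\text{ whenever }v_i>0\}.$$
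By Lemma 2, lower solutions lie below every point of $U_S$, and upper solutions lie above every point of $V_S$. As $\mu\to0$, every limit point $z$ of solutions of either kind satisfies
$$z\in[0,1]^S,\qquad h_i(z)\le0\text{ for }i\in S,\qquad h_i(z)=0\text{ if }z_i>0.\tag{7}$$
Such a point belongs to both $U_S$ and $V_S$. Consequently, lower solutions converge to the least element $\underline z^S$ of $U_S$, and upper solutions converge to the greatest element $\overline z^S$ of $V_S$. Both vectors are nondecreasing in $S$.

**Exact comparisons.** Let $z$ be $\underline z^S$ or $\overline z^S$. It is defined by a formula of the type in Proposition 1. Hence each nonzero value $l_i(z)-a_i(z)$ has absolute value at least $\eta=2^{-\tau2^{\mathrm{poly}(n)}}$. Put $\varepsilon'=\min\{\varepsilon,\eta/(16\Gamma)\}$.

Consider the set of $\mu>0$ for which some $\mu$-solution of the corresponding kind has $\ell_\infty$-distance more than $\varepsilon'$ from $z$. By the convergence above, this set is bounded away from zero. It is also definable as in Proposition 1, with $\varepsilon'$ as an additional coefficient. It therefore does not contain $\mu=2^{-\ell}$ for a suitable
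$$\ell=(\tau+p)\,2^{\mathrm{poly}(n)}.$$
Proposition 2(a) thus approximates $z$ within $\varepsilon'$ using $\mathrm{poly}(n,\log\tau,\log p)$ operations. The function $l_i-a_i$ is $3\Gamma$-Lipschitz for the $\ell_\infty$-norm. Comparing its value at the approximation with $\eta/2$ decides exactly whether $i$ is in default at $z$.

**Finding the default sets.** Suppose that $z$ satisfies (7) and that $S$ is exactly the set of banks in default at $z$. Then $\mathbf 1-z$ is clearing. Indeed, for $i\in S$ we have $(1-z_i)l_i\le a_i'\le a_i<l_i$, so $z_i>0$ and $h_i(z)=0$. The other banks are solvent and pay in full.

To find $r^{\max}$ we use the fictitious default scheme of [EN, RV]. Start with $S=\emptyset$, and repeatedly add all banks in default at $\underline z^S$. These vectors increase, so banks in $S$ remain in default. After at most $n$ enlargements we reach a clearing vector.

Let $x$ be the loss vector of any clearing vector, with default set $D$. If $S\subseteq D$, then $x\in U_S$, so $\underline z^S\le x$, and all banks added next belong to $D$. By induction, the clearing vector found is $r^{\max}$.

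To find $r^{\min}$, start with $S=N$ and repeatedly remove all banks that are not in default at $\overline z^S$. These vectors decrease, so removed banks remain solvent, and we again reach a clearing vector. If $D\subseteq S$, then $x\in V_S$, so $x\le\overline z^S$, and no bank of $D$ is removed. The clearing vector found is therefore $r^{\min}$. ∎

### 3.4 Proof of Theorem 2

Run the procedure for $r^{\max}$ with lower solutions in place of the vectors $\underline z^S$. In round $j=0,1,\dots$, compute a lower $\mu_j$-solution $y$ by Proposition 2(b), where $\mu_j=8^{-j}2^{-\tau-2}\varepsilon$. Then add to $S$ all banks in default at $y$, and stop if $S$ does not change.

Since $3\mu_{j+1}<\mu_j/2$, Lemma 2 shows that the successive vectors $y$ increase. At termination, $S$ is therefore exactly the default set at $y$. The induction used above shows that $r=\mathbf 1-y$ satisfies $r\ge r^{\max}$.

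For $i\notin S$ we have $r_i=F(r)_i=1$. For $i\in S$, non-degeneracy gives $l_i\ge2^{-\tau}$, since either $i$ owes a debt or $l_i>a_i\ge e_i>0$. Hence $r_i-F(r)_i=h_i(y)/l_i\le\varepsilon$. This difference is nonnegative, because either $h_i(y)>0$ or $r_i=1$.

Now make the additional assumptions of the theorem. Put $x=\mathbf 1-r^{\max}$, and let $D$ be its default set. The vector $x-y$ is nonnegative and supported on $D$. For $i\in D$ we have $h_i(x)=0$ and $h_i(y)\le(r_i-F(r)_i)\,l_i(r)\le\varepsilon\Gamma$. Without default costs, $\sum_ih_i$ is constant. Together with (1), this gives
$$\sum_{k\in D}\sum_{i\notin D}\bar c_{k,i}(x_k-y_k)\le\sum_{i\notin D}\big(h_i(x)-h_i(y)\big)\le n\Gamma\varepsilon.$$
Each $k\in D$ has a positive coefficient $\bar c_{k,i}$ with $i\notin D$, and this coefficient is at least $2^{-\mathrm{poly}(n,\tau)}$. Running the algorithm with $\varepsilon2^{-\mathrm{poly}(n,\tau)}$ in place of $\varepsilon$ proves the last claim. ∎

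## 4 Hardness Results

All networks in this section are non-degenerate and have no default costs. We first show that the oracle in Theorem 1 is necessary.

**Theorem 3.** *For covered networks, CDS-CanSurvive and CDS-CanDefault are PosSLP-hard, and hence polynomial time Turing equivalent to PosSLP. It is PosSLP-hard even to distinguish $r_b^{\max}=1$ from $r_b^{\max}=0$.*

Next we show that Theorem 1 does not extend to green core networks unless $\mathrm{NP}\subseteq\mathrm P^{\mathrm{PosSLP}}$.

**Theorem 4.** *Fix $\gamma\in(0,1)$. For green core networks it is NP-hard to distinguish $r_b^{\max}=1$ from $r_b^{\max}\le\gamma$. This holds even if only one bank holds naked CDSs and all input numbers have polynomially bounded numerators and denominators.*

For comparison, we also record the complexity of CDS-CanDefault in unrestricted networks, which was left open in [DHK].

**Proposition 3.** *CDS-CanDefault is $\exists\mathbb R$-complete.*

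*Proof.* Membership is noted in [DHK], where CDS-CanSurvive is proved $\exists\mathbb R$-hard. Given an instance of the latter with bank $b$, add two banks $v,v'$ that have no external assets and owe each other $1$. Let $v$ hold a CDS on $b$ of notional $1$, written by a new bank with external assets $1$. The new equations are $r_{v'}=r_v=\min(1,r_v+1-r_b)$. They allow $r_v<1$ exactly when $r_b=1$. ∎

### 4.1 Computation with Losses

Our networks have one *sink*, which has external assets $1$ and writes no contracts. Any debt whose creditor we do not specify is owed to the sink. For $z\ge0$, define
$$B(z)=\frac z{1+z},\qquad Q(z)=\frac{z^2}{1+z}.$$
Both functions are increasing and $1$-Lipschitz, and $B(z)+Q(z)=z$.

**Collector gadget.** A collector is a bank with total debt $1$. It holds debts of notionals $f_j$ from banks with losses $x_j$, and it has external assets $1-\kappa-\sum_jf_j$, which must be nonnegative. Its loss is $\max(0,\kappa+\sum_jf_jx_j)$.

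**Splitter gadget.** This gadget has a scale $\zeta>0$ and a leverage $K\ge1$. Its input bank $u$ owes $1$ to a *holder* $u'$, which has no external assets and total debt $1$. An *insurer* $w$ has external assets $K\zeta$ and total debt $K\zeta$. It writes CDSs on $u$ of notional $1$ to $u'$ and of notional $K-1$ to the sink.

If $u$ has loss $\zeta z$, then $w$ has liabilities $K\zeta(1+z)$, and so
$$x_w=B(z),\qquad x_{u'}=x_ux_w=\zeta Q(z).\tag{8}$$
For $K=1$ the gadget is covered. For $K>1$, only the sink holds a naked CDS.

With these gadgets we will evaluate expressions of the form
$$R_i(z)=\kappa_i+\sum_j\big(A_{ij}B(z_j)+A'_{ij}Q(z_j)\big),\qquad A_{ij},A'_{ij}\ge0.\tag{9}$$
They include all affine functions with nonnegative linear coefficients.

**Bounded programs.** A *bounded program* starts from $1$ and $t$ and uses the operations $-s$, $(s+s')/2$ and $s^2/16$. For $t\in[-1,1]$, all its values lie in $[-1,1]$.

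**Lemma 5.** *A straight-line program of size $m$ for a polynomial $P(t)$ can be converted in polynomial time into a bounded program for $dP(t)$, where $d\ge2^{-2^{O(m)}}$ does not depend on $t$.*

*Proof.* A bounded program can form $0$, and hence halve a value. It can form $ss'/32$ from the squares of $(s+s')/2$ and $(s-s')/2$. Represent each original value as a quotient $s/d$ of two computed values, with $d$ a positive constant. Represent a product by the pair $(ss'/32,\ dd'/32)$, and a sum or difference by the pair $((sd'\pm s'd)/64,\ dd'/64)$. The bound on $d$ follows by induction. ∎

### 4.2 Proof of Theorem 3

By Lemma 5, with $t=0$, it is PosSLP-hard to decide whether the output $s_{\rm out}$ of a bounded program is positive. The same holds for the complementary question, since an integer $Z$ is positive exactly when $1-Z$ is not.

We express squaring by reciprocals, as in [AAM]. For $s\in[-1,1]$,
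$$s^2=6-5s-12\,B\big(12B(s+2)-12B(s+1)-1\big),$$
and all three arguments of $B$ lie in $[0,5]$. So $s_{\rm out}$ can be computed by affine operations and applications of $B$, with all intermediate values in $[-5,5]$.

To remove negative coefficients, we carry each value together with its complement, as in the PosSLP reduction of Etessami and Yannakakis [EY]. For each value $v$ we keep variables equal to $5+v$ and $5-v$. Every affine operation can then be written with nonnegative linear coefficients. To apply $B$ to a value $v\ge0$, we introduce a variable $z=v$ and use
$$5+B(v)=5+B(z),\qquad 5-B(v)=Q(z)+(5-v).$$
This gives equations $z_i=\max(0,R_i(z))$ for $i=1,\dots,m$. Each $R_i$ has the form (9) and involves only earlier variables, and we may take $z_m=\max(0,s_{\rm out})$.

For each $i$, create a collector $u_i$. Make it the input of a splitter with scale $\zeta^i$, leverage $1$, insurer $w_i$ and holder $u_i'$. The collector has constant term $\zeta^i\kappa_i$. For $j<i$, it holds debt $\zeta^iA_{ij}$ of $w_j$ and debt $\zeta^{i-j}A'_{ij}$ of $u_j'$.

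For a sufficiently small $\zeta=1/\mathrm{poly}(m)$, all external assets are nonnegative, and the holdings of each bank's debt sum to at most its prescribed total. The network is covered. By (8) and induction, $u_i$ has loss $\zeta^iz_i$ in every clearing vector. Thus $u_m$ defaults exactly when $s_{\rm out}>0$, which proves hardness of both decision problems.

For the gap, add banks $b,b'$ that have no external assets and owe each other $1$. Let $b$ write a CDS on $u_m'$ of notional $1$ to the sink. This CDS is covered, since the sink holds all the debt of $u_m'$. The new equations are
$$r_{b'}=r_b=\frac{r_b}{1+x_{u_m'}}.$$
Hence $r_b^{\max}=1$ if $s_{\rm out}\le0$, and $r_b^{\max}=0$ otherwise. ∎

### 4.3 Proof of Theorem 4

We reduce from 3SAT, with three distinct variables in each clause. The first step uses Chebyshev polynomials to encode all assignments in one real variable. This is a variant of the approach of Plaisted [P] and of Perrucci and Sabia [PS].

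**Lemma 6.** *From a 3SAT formula one can construct in polynomial time a straight-line program for a polynomial $P$ with the following properties. If the formula is satisfiable, then $P(t)\le0$ for some $t\in[-1,0]$. Otherwise $P\ge1$ on $[-1,1]$.*

*Proof.* Let there be $\nu\ge1$ clauses, and let $W$ be the least power of two with $W\ge5\nu$. Iterating $y\mapsto2y^2-1$ gives polynomials $y_j$, for $j\ge1$, with $y_j(\cos\vartheta)=\cos(W^j\vartheta)$. Associate $1-y_j$ with the $j$th variable and $1+y_j$ with its negation. Let $P+4$ be the sum, over all clauses, of the product of the three associated factors.

The sum is multilinear in the $y_j$. If the formula is unsatisfiable, the sum is at least $8$ whenever all $y_j\in\{-1,1\}$, and hence whenever all $y_j\in[-1,1]$.

Given a satisfying assignment, let $\chi_j=0$ if variable $j$ is true and $\chi_j=1$ otherwise. Put $\vartheta=\pi+\pi\sum_j\chi_jW^{-j}$. Then $t=\cos\vartheta\le0$, and $y_j(t)$ is within $\pi/(W-1)$ of $(-1)^{\chi_j}$. The sum is therefore at most $4\pi\nu/(W-1)\le4$. ∎

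The second step makes the evaluation of $P$ monotone. We represent a value $s$ by the pair $t+s,\ t-s$. The idea of hiding an arbitrary computation behind a common monotone term resembles Smale's construction for competitive dynamical systems [S].

**Lemma 7.** *From a 3SAT formula one can construct in polynomial time expressions $R_1,\dots,R_m$ of the form (9), positive bounds $H_i$, and a polynomially bounded integer $J$, such that the following hold for $\delta=2^{-2^J}$.*

1. *If the formula is satisfiable, some $z$ with $0\le z_i\le H_i$ for all $i$ satisfies $z\ge R(z)$.*
2. *Otherwise, no $z$ with $0\le z_i\le H_i+1$ for all $i$ satisfies $z\ge R(z)-\delta\mathbf 1$.*

*Each $R_i$ has $O(1)$ terms, and all coefficients and bounds come from a fixed finite set of rationals.*

*Proof.* The variable $z_1$ represents $t+1$, and $H_1=1$. Every other variable $z_i$ has an intended value $f_i(t)\in[0,H]$ for $t\in[-1,1]$, where $H$ is an absolute integer constant, and we put $H_i=H$. Quantities that may be negative are stored with a constant offset. The variable $z_i$ is constrained in terms of earlier variables by one of the rules
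$$z_i\ge\kappa+\sum_jA_jz_j\quad(A_j\ge0),\qquad z_i\ge B(z_j),\qquad z_i\ge Q(z_j),\qquad z_i\ge Q(z_i)+z_j.$$
The intended values satisfy the rules with equality. The last rule says that $B(z_i)\ge z_j$, so it evaluates $B^{-1}$.

These rules evaluate squares on $[0,3/4]$, by the identity
$$y^2=B\big(Q(2B^{-1}(y))/4\big).$$
They therefore evaluate both functions $\phi_\pm(v)=v\pm v^2/8$ on $[-2,2]$:
$$\phi_+(v)=8\Big(\frac{v+4}8\Big)^2-2,\qquad \phi_-(v)=\frac{9B(36y^2-1)-5}{2},$$
where
$$y=\frac{1+B^{-1}((v+2)/6)}6=\frac1{4-v}\in\Big[\frac16,\frac12\Big].$$
All intermediate values are bounded by an absolute constant.

Take the bounded program for $dP$ given by Lemmas 5 and 6. For each of its values $s$, we compute $t+s$ and $t-s$. For $s=1$ and $s=t$, these are nondecreasing affine functions of $t$. Negation exchanges the two, and averaging is done separately on each. For squaring we use
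$$t\pm\frac{s^2}{16}=\frac{\phi_\pm(t+s)+\phi_\pm(t-s)}4+\frac{\phi_\mp(t)}2.$$
Finally, we create a variable $z_m$ with intended value $t+1+dP(t)$ and impose $z_1\ge z_m$.

If $P(t)\le0$ for some $t\in[-1,0]$, the intended values satisfy all constraints. This proves the first claim.

For the second claim, suppose that $z$ lies in the stated box and satisfies all constraints up to $\delta$. Put $t=z_1-1\in[-1,1]$. Induction gives $z_i\ge f_i(t)-C^i\delta$ for an absolute constant $C$. For the first three rules, this uses that the right side is monotone and Lipschitz. For the fourth, it uses $B'\ge(1+H)^{-2}$ on $[0,H]$. The constraint on $z_1$ now yields
$$dP(t)\le(C^m+1)\delta.$$
For a sufficiently large polynomial $J$, this contradicts $P(t)\ge1$. ∎

**Closing the cycle.** The system of Lemma 7 is cyclic, so we cannot use decreasing scales as in Section 4.2. Leverage lets an insurer pass its loss to arbitrarily many creditors, but a holder has no such ability. We therefore move almost all of the loss to insurers.

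For each variable $j$, create a collector $u_j$ followed by a chain of $T$ splitters, all with scale $\zeta$ and leverage $K$. The holder of each splitter is the input of the next. Call the insurers $w_{j,0},\dots,w_{j,T-1}$, and write $Q^k$ for the $k$th iterate of $Q$.

If $u_j$ has loss $\zeta z_j$, then by (8) the loss of $w_{j,k}$ is $Q^k(z_j)-Q^{k+1}(z_j)$. So $w_{j,0}$ has loss $B(z_j)$, and the losses of the other insurers sum to $Q(z_j)-Q^T(z_j)$.

Give $u_i$ the constant term $\zeta\kappa_i$. Let it hold debt $\zeta A_{ij}$ of $w_{j,0}$, and debt $\zeta A'_{ij}$ of each $w_{j,k}$ with $k\ge1$. The update function then assigns to $u_i$ the loss
$$\zeta\max\Big(0,\ R_i(z)-\sum_jA'_{ij}Q^T(z_j)\Big).\tag{10}$$
Choose a rational constant $\zeta\le1/H$ small enough that all external assets are nonnegative. Choose a polynomially bounded integer $K\ge1+\sum_{i,j}(A_{ij}+A'_{ij})$, so that the insurers have enough debt to distribute.

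On $[0,H+1]$ we have both $Q(z)\le\frac{H+1}{H+2}z$ and $Q(z)\le z^2$. Hence $Q^T(z)\le2^{-2^{T-O(1)}}$ on this interval. For $T=J+O(1)$, the sum in (10) is thus at most $\delta$ whenever $z_j\le H_j+1$ for all $j$.

**Completing the reduction.** For each $j$, add a bank $o_j$ with total debt $\zeta$ and external assets $\zeta B(H_j)$, and let it hold debt $\zeta$ of $w_{j,0}$. Its loss is $\max(0,B(z_j)-B(H_j))$. Add also a bank $b$ with external assets $1$ and debt $1$, which writes to the sink a CDS of notional $K'$ on each $o_j$. Then
$$r_b=\frac1{1+K'\sum_jx_{o_j}}.$$
Only the sink holds naked CDSs, so this is a green core network.

Suppose the formula is satisfiable, and take $z$ from Lemma 7. Give each $u_j$ the loss $\zeta z_j$. The remaining banks depend acyclically on these, and we give them the values prescribed by $F$. The resulting vector $r$ has $r_b=1$, and $F(r)\ge r$ by (10). Tarski's theorem gives $r^{\max}\ge r$, so $r_b^{\max}=1$.

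Suppose the formula is unsatisfiable. In any clearing vector, write the loss of $u_j$ as $\zeta z_j$. By (10) and Lemma 7, some $z_j$ exceeds $H_j+1$. The loss of $o_j$ is then at least $B(H_j+1)-B(H_j)\ge(H+2)^{-2}$. Taking $K'=\lceil(H+2)^2/\gamma\rceil$ gives $r_b\le\gamma$.

All numbers in the construction have polynomially bounded numerators and denominators, which completes the proof. ∎
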